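# Exactness of complexity estimates based on integral transforms: a threshold at dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variation of a function with respect to a dictionary is at most the $\mathcal L^1$-norm of the output weights of any infinite network computing it. We ask whether the infimum of these norms equals the variation, for perceptrons with a continuous sigmoidal activation on compact connected domains with real-analytic boundaries. In dimensions at most three, equality holds for every smooth function. In every dimension at least four and for every $K$, we construct such a domain and a polynomial whose variation is at most one, even in the supremum norm, while all its exact representations have $\mathcal L^1$-norm at least $K$.

**Keywords:** Perceptron networks; Integral transforms; Variational norms; Lavrentiev phenomenon; Huygens' principle

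## 1. Introduction

Many estimates of network complexity start from a representation

$$f(x)=\int w(v,b)\,\sigma(v\cdot x+b)\,d\lambda(v,b),\qquad x\in\Omega, \tag{1}$$

of a function as a network with infinitely many units. The norm $\|w\|_{\mathcal L^1(\lambda)}$ bounds the variation of $f$ with respect to the units, and the variation controls rates of approximation by finite networks. Versions of the first bound were obtained by Barron (1993), Kůrková, Kainen, and Kreinovich (1997), and Kainen and Kůrková (2009). Kůrková (2012) proved it for general dictionaries and measures. She motivated it by finite dictionaries, for which the variation *equals* the least $\ell_1$-norm of the output weights.

This equality extends to compact dictionaries in Hilbert spaces (Siegel & Xu, 2023; see also Bach, 2017). Dictionaries of continuous sigmoidal perceptrons are not compact. Siegel and Xu noted that the Heaviside function has finite variation with respect to smooth sigmoids but, being discontinuous, has no representation (1). That example leaves open whether anything is lost for smooth functions, which always have such representations.

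Gaps between the cost of exact representation and that of approximation are known for restrictions of Fourier transforms to thin sets (Katznelson & McGehee, 1968; Varopoulos, 1968). For networks, Lavrentiev-type gaps have been studied for energies (Rezaei & Wojtowytsch, 2026) and for risks (Benko, Bousquet, Chlebicka, & Miasojedow, 2026). These works address different minimization problems.

Here we settle the question for smooth functions on compact connected domains with real-analytic boundaries. For $d\le3$, the optimized integral estimate is exact (Theorem 6.3). For each $d\ge4$, it can exceed the variation by an arbitrarily large factor, on a domain depending on that factor (Theorem 3.1). In the same example, the variation of a polynomial jumps by that factor when the domain is enlarged by any amount.

The example rests on Kirchhoff's formula for the wave equation. The positive result uses duality, as does Kůrková (2012), but with functionals that are distributions. We analyze their concentration on hyperplanes using ideas from the defect measures of Gérard (1991) and Tartar (1990) and from the tangent measures of Preiss (1987).

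Section 2 introduces the norms and Section 3 gives the example. Sections 4 and 5 study functionals and tangent hyperplanes, and Section 6 combines them to prove exactness. Section 7 discusses the assumptions. Standard tools are stated in the Appendix.

## 2. Norms induced by sigmoidal perceptrons

Throughout, $\sigma$ is a *continuous sigmoidal function*: it is continuous and non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The Heaviside function is $\vartheta=1_{[0,\infty)}$, and $\mathcal S$ is the Schwartz space. A *smooth domain* is a compact connected $d$-dimensional $\mathcal C^\infty$ submanifold with boundary of $\mathbb R^d$. It is *analytic* if its boundary is real-analytic.

Let $G=\{\sigma(v\cdot x+b)\mid (v,b)\in\mathbb R^{d+1}\}$ and let $\Omega\subset\mathbb R^d$ be compact. The *$G$-variation* is

$$V_p(f,\Omega)=\inf\{c>0\mid f/c\in \operatorname{cl}\operatorname{conv}(G\cup-G)\},$$

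with closure in $\mathcal L^p(\Omega)$ for $1\le p<\infty$ and in the supremum norm for $p=\infty$.

Let $W(f,\Omega)$ be the infimum of $\|w\|_{\mathcal L^1(\lambda)}$ over all representations (1), with all $\sigma$-finite Borel measures $\lambda$ allowed. Finite networks are thus included. Write $\Omega_r$ for the closed $r$-neighborhood of $\Omega$, and put $W^+(f,\Omega)=\lim_{r\to0}W(f,\Omega_r)$. Then

$$V_1\le V_p\le V_\infty\le W\le W^+, \tag{2}$$

where $V_\infty\le W$ is Corollary 5.3(ii) of Kůrková (2012).

**Lemma 2.1.** *Let $\Omega$ be compact.*

(i) *Let $\{\ell_y\}$ be a measurable family of affine functions, $\rho$ a finite measure, and $f(x)=\iint w(y,s)\vartheta(\ell_y(x)-s)\,ds\,d\rho(y)$ with $w$ integrable. Then $W(f,\Omega)\le\|w\|_1$.*

(ii) *There is a continuous seminorm $\|\cdot\|_*$ on $\mathcal S(\mathbb R^m)$, depending only on $m$, such that $W(\varphi\circ A,\Omega)\le\|\varphi\|_*$ for all affine $A:\mathbb R^d\to\mathbb R^m$.*

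**Proof.** (i) Let $\tau_a$ be the probability measure with distribution function $\sigma(a\,\cdot)$. With convolution in $s$, we have $w*\tau_a\to w$ in $\mathcal L^1$ as $a\to\infty$, and

$$\int (w*\tau_a)(y,s)\vartheta(t-s)\,ds=\int w(y,s)\sigma(a(t-s))\,ds.$$

Fix $0<\eta<1$. Put $w_0=w$ and $w_{j+1}=w_j-w_j*\tau_{a_j}$, choosing $a_j$ so that $\|w_{j+1}\|_1\le\eta\|w_j\|_1$. Then $w=\sum_j w_j*\tau_{a_j}$, which gives a representation (1) of norm at most $\|w\|_1/(1-\eta)$.

(ii) Fourier inversion gives $\varphi(y)=\int_{S^{m-1}}\beta_\omega(\omega\cdot y)\,d\omega$, where

$$\beta_\omega(t)=c_m\int_{\mathbb R}|r|^{m-1}\hat\varphi(r\omega)e^{irt}\,dr.$$

The function $\beta_\omega$ is real and vanishes at infinity. The Fourier transform of $\beta_\omega'$ is bounded in $H^1(\mathbb R)$ by a Schwartz seminorm of $\varphi$. This bounds $\|\beta'_\omega\|_1$, and (i) applies. □

In particular, $W$ and $W^+$ are continuous seminorms on $\mathcal C^\infty(\mathbb R^d)$, with bounds independent of $\sigma$.

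For $z=(e,b)\in Z=S^{d-1}\times\mathbb R$, put $\ell_z(x)=e\cdot x-b$ and $H_z=\{\ell_z=0\}$.

**Lemma 2.2.** *Let $\Omega$ be compact and $f\in\mathcal C^\infty(\mathbb R^d)$.*

(i) *There is a compactly supported signed measure $\mu$ on $Z$ with $\|\mu\|\le V_1(f,\Omega)$ and $f=\int\vartheta\circ\ell_z\,d\mu(z)$ almost everywhere on $\Omega$.*

(ii) *$W(f,\Omega)\le V_1(f,\Omega_r)$ for every $r>0$.*

**Proof.** (i) This is the usual compactness argument (cf. Siegel & Xu, 2023). Take $R>\max_\Omega|x|$. The map $z\mapsto\vartheta\circ\ell_z$ is continuous from $S^{d-1}\times[-R,R]$ to $\mathcal L^1(\Omega)$. So the image of the unit ball of measures is closed, convex and symmetric. It contains $G$, because $\sigma(t)=\int\vartheta(t-s)\,d\sigma(s)$.

(ii) Apply (i) on $\Omega_r$ and convolve with a nonnegative mollifier $\varphi_\varepsilon$ of radius $\varepsilon<r$. Lemma 2.1(i) gives $W(f*\varphi_\varepsilon,\Omega)\le\|\mu\|$, and $f*\varphi_\varepsilon\to f$ in $\mathcal C^\infty$. □

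A convex body can be dilated onto a neighborhood of itself, so for convex bodies (ii) already yields equality of $V_1$ and $W$. The difficulty lies in non-convex domains.

## 3. A gap in dimensions four and higher

In this section, we use an average of half-spaces in $\mathbb R^4$ that has a kink along a cone but is smooth up to the cone from either side. On a domain that touches the cone alternately from its two sides, this average is a smooth function. An exact representation pays for every alternation.

**Theorem 3.1.** *For every $d\ge4$ and $K>0$ there are an analytic domain $\Omega\subset\mathbb R^d$ and a polynomial $f$ such that, for every continuous sigmoidal $\sigma$ and every $r>0$,*

$$V_\infty(f,\Omega)\le1,\qquad K\le W(f,\Omega)\le V_1(f,\Omega_r).$$

*The domain is a component of a sublevel set of a polynomial.*

**Proof.** First let $d=4$. Write $x=(y,t)\in\mathbb R^3\times\mathbb R$ and $q=|y|^2-t^2$. Let $d\omega$ be the uniform probability measure on $S^2$.

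*The function.* Take a smooth probability density $\rho$ on $S^2$ supported in $\{\omega_1>0\}$, and put

$$u(y,t)=\int_{S^2}\rho(\omega)\,\vartheta(\omega\cdot y-t)\,d\omega .$$

It is locally constant where $q<0$. Where $q\ge0$ and $y\neq0$,

$$u(y,t)=\tfrac12\int_{t/|y|}^1R(y/|y|,c)\,dc,$$

where $R(\theta,c)$ is the mean of $\rho$ over the circle $\{\omega\cdot\theta=c\}$.

Extend $\rho$ smoothly to $\mathbb R^3$. The mean of $\rho(c\theta+s\zeta)$ over unit vectors $\zeta\perp\theta$ is smooth and even in $s$, so by (A.1) it is a smooth function of $(\theta,c,s^2)$. Setting $s^2=1-c^2$ shows that $R$ extends smoothly past $c=\pm1$.

Hence $u$ is continuous off the origin and smooth off the cone $\{q=0\}$. Near a point of the cone with $t>0$, its restriction to either closed side has a smooth extension. If also $y_1<0$, then $u$ vanishes near that point.

*The domain.* Fix an integer $k\ge4K+3$. Let $A(t)=\prod_{i=1}^k(t-i)$, and let $B$ be the polynomial of degree less than $k$ with $B(i)=(-1)^i/2$ for $i=1,\dots,k$.

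Enclose the segment $I=\{(-t,0,0,t)\mid1\le t\le k\}$ in the interior of a thin ellipsoid $\{M\le0\}\subset\{y_1<0,\ t>0\}$. Here $M$ is a quadratic polynomial tending to $+\infty$ at infinity. Put

$$Q=q\,(q-B(t))+A(t)^2M .$$

By Sard's theorem applied to $Q/A^2$, we can add a small constant to $M$ so that $0$ is a regular value of $Q$ on $\{A\ne0\}$. If $Q=0$ and $t=i$, then $q\in\{0,B(i)\}$ and $|y|^2\ge1/2$, so $\nabla_yQ=2(2q-B(i))y\ne0$. Thus $0$ is a regular value of $Q$.

Since $q(q-B)\ge-B^2/4$ and $\deg B<\deg A$, we have $Q>0$ for large $|t|$. For bounded $t$, we have $Q>0$ for large $|y|$. So the component $\Omega$ of $\{Q\le0\}$ containing $I$ is an analytic domain. It contains the spherical shells

$$\Sigma_i=\{t=i,\ q\text{ between }0\text{ and }B(i)\},\qquad i=1,\dots,k,$$

because they are connected and meet $I$.

Consider a point of $\Omega$ on the cone. If $M\le0$ there, then $u$ vanishes nearby. Otherwise $t=i$ for some $i$, and nearby points of $\Omega$ satisfy $qB(t)\ge q^2\ge0$. So $\Omega$ lies locally on one closed side of the cone. A partition of unity now gives $F\in\mathcal C^\infty(\mathbb R^4)$ with $F=u$ on $\Omega$. Note also that $0\notin\Omega$.

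*The upper bound.* As $a\to\infty$, the functions

$$\int\rho(\omega)\,\sigma(a(\omega\cdot y-t))\,d\omega=\int u(y,t+s/a)\,d\sigma(s)$$

converge to $u$ uniformly on $\Omega$. By (2), each has $V_\infty\le1$. Hence $V_\infty(F,\Omega)\le1$.

*The lower bound.* For a function $g$ on $\Omega$, let

$$m_i(r)=r\int_{S^2}g(r\omega,i)\,d\omega,$$

where $r$ ranges over the radii of $\Sigma_i$. Let $\Lambda_ig$ be the one-sided derivative of $m_i$ at the endpoint $r=i$.

For a unit $g=\sigma(a\cdot y+ct+b)$, we have $m_i(r)=\frac12\int_{-r}^r\sigma(|a|s+ci+b)\,ds$. This function is $1$-Lipschitz, and by continuity of $\sigma$,

$$\Lambda_ig=\tfrac12\sigma\big((c+|a|)i+b\big)+\tfrac12\sigma\big((c-|a|)i+b\big).$$

This is Kirchhoff's formula for a plane wave. Both terms are monotone in $i$, so $\sum_i|\Lambda_{i+1}g-\Lambda_ig|\le1$. Dominated convergence in (1) gives

$$\sum_{i=1}^{k-1}|\Lambda_{i+1}F-\Lambda_iF|\le W(F,\Omega).$$

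For $g=F$, Fubini's theorem gives $m_i(r)=(r-i)_+/2$. The derivative is taken from the right for even $i$ and from the left for odd $i$. So $\Lambda_iF$ alternates between $0$ and $1/2$, and $W(F,\Omega)\ge(k-1)/2$.

*Conclusion.* Polynomials are dense in $\mathcal C^\infty$. Choose one, $f_0$, with $W(f_0-F,\Omega)\le1$ for all $\sigma$. Then $f=f_0/2$ has $V_\infty\le1$ and $W\ge(k-3)/4\ge K$.

For $d>4$, use the same polynomial on $\{(x,x')\in\Omega\times\mathbb R^{d-4}\mid Q(x)+|x'|^2\le0\}$. This analytic domain projects onto $\Omega$ and contains $\Omega\times\{0\}$, so both bounds persist. The last inequality of the theorem is Lemma 2.2(ii). □

## 4. Concentration of functionals on hyperplanes

In this section, $d$ is arbitrary, $\Omega$ is a smooth domain with inward unit normal $n$, and $f\in\mathcal C^\infty(\mathbb R^d)$. We describe the terms that can separate $W^+$ from $V_1$.

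By the Hahn–Banach theorem, there is a linear functional $S$ on $\mathcal C^\infty(\mathbb R^d)$ with $S(f)=W^+(f,\Omega)$ and $|S|\le W^+(\cdot,\Omega)$. It is a real distribution supported in $\Omega$. By (A.2), $S(\varphi)$ depends only on $\varphi|_\Omega$. We extend $S$ complex-linearly.

Fix a smooth non-decreasing $\beta$ with $\beta=0$ on $(-\infty,-1]$ and $\beta(s)+\beta(-s)=1$. By Lemma 2.1, for all affine $\ell$ and $A$,

$$|S(\beta\circ\ell)|\le1,\qquad |S(\varphi\circ A)|\le\|\varphi\|_* . \tag{3}$$

Take $\mu$ from Lemma 2.2(i). If $H_z$ misses the connected set $\operatorname{int}\Omega$, then $\vartheta\circ\ell_z$ is constant on that set. We replace the corresponding part of $\mu$ by one point mass whose hyperplane misses $\Omega$. This does not increase $\|\mu\|$. Put

$$u=\int\vartheta\circ\ell_z\,d\mu(z),\qquad \mu^\circ(E)=\mu(E)-\mu(-E).$$

Then

$$\mu^\circ(\{z\})=0\quad\text{whenever }H_z\cap\Omega\neq\emptyset. \tag{4}$$

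Indeed, we may assume that $H_z$ meets $\operatorname{int}\Omega$. By Fubini's theorem, there is $x\in H_z\cap\operatorname{int}\Omega$ such that the other hyperplanes through $x$ form a $|\mu|$-null set. The limits of $u$ at $x$ from the two sides of $H_z$ differ by $\mu^\circ(\{z\})$. They agree, because $u=f$ almost everywhere on $\Omega$.

For $g\in\mathcal S(\mathbb R^d\times\mathbb R^d)$, write

$$\bar g(x)=\int g(x,t)\,dt,\qquad \Gamma_g(x,e,s)=\int g(x,t)\,\vartheta(s+e\cdot t)\,dt .$$

Call $g$ *inward* if it has compact support and $n(x)\cdot t>0$ for all $(x,t)\in\operatorname{supp}g$ with $x\in\partial\Omega$.

For inward $g$ and small $\varepsilon$, we have $x+\varepsilon t\in\Omega$ whenever $x\in\Omega$ and $(x,t)\in\operatorname{supp}g$. So the smooth function $\int g(x,t)u(x+\varepsilon t)\,dt$ agrees on $\Omega$ with $\int g(x,t)f(x+\varepsilon t)\,dt$. The latter tends to $f\bar g$ in $\mathcal C^\infty$. Thus, with $S$ acting in $x$,

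$$S(f\bar g)=\lim_{\varepsilon\to0}\int S\big(\Gamma_g(x,e,\ell_z(x)/\varepsilon)\big)\,d\mu(z). \tag{5}$$

This identity shows that the domain in Theorem 3.1 must depend on $K$.

**Proposition 4.1.** *For every smooth domain there is a constant $C(\Omega)$ such that $W^+(f,\Omega)\le C(\Omega)V_1(f,\Omega)$ for all smooth $f$.*

**Proof.** A partition of unity gives an inward $g$ with $\bar g=1$ near $\Omega$. The functions $\Gamma_g(x,e,s)-\bar g(x)\beta(s)$ of $(x,s)$ are bounded in $\mathcal S$, uniformly in $e$. Apply (3) in (5). □

To obtain the constant one, we pass to the limit inside the integral (5). For $\varphi\in\mathcal S(\mathbb R^d\times\mathbb R)$, consider

$$h_{z,\varepsilon}=S\big(\beta(\ell_z/\varepsilon)\big),\qquad D_{z,\varepsilon}(\varphi)=S\big(\varphi(x,\ell_z(x)/\varepsilon)\big).$$

By (3), these are bounded by $1$ and $\|\varphi\|_*$, respectively.

Form their logarithmic means $N^{-1}\int_{\exp(-2N)}^{\exp(-N)}(\cdot)\,d\varepsilon/\varepsilon$. Apply (A.3) in $\mathcal L^2(|\mu|;\ell_2)$ to $h$ and a suitably weighted countable dense family of functions $\varphi$. We obtain a sequence of convex combinations of these means, with $N\to\infty$, along which all these quantities converge $|\mu|$-almost everywhere. By the uniform bound, convergence then holds for all $\varphi$.

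Denote this limiting procedure by $\operatorname{Lim}$, and the limits by $h_z$ and $D_z$. They exist at $-z$ whenever they exist at $z$. The procedure extends the ordinary limit as $\varepsilon\to0$, obeys dominated convergence, and on bounded families is unchanged by $\varepsilon\mapsto c\varepsilon$ for $c>0$.

**Lemma 4.2.** *There are uniformly bounded distributions $P_z$, supported in $\Omega\cap H_z$, such that for $\varphi(x,s)=\int k(x,\tau)e^{i\tau s}d\tau$,*

$$D_z(\varphi)=P_z\Big(\int_0^\infty k(\cdot,\tau)\,d\tau\Big)+P_{-z}\Big(\int_{-\infty}^0k(\cdot,\tau)\,d\tau\Big). \tag{6}$$

*The distribution $P_{-z}$ is the complex conjugate of $P_z$, and $P_z(\chi)$ depends only on $\chi|_{H_z}$.*

**Proof.** We have $D_z(\varphi(x,cs))=D_z(\varphi)$ for $c>0$. Take $k=\chi(x)k_0(\tau)$. The resulting distribution in $k_0$ is homogeneous of degree zero, so it is a combination of the indicators of the two half-lines. Define $P_z(\chi)$ as the coefficient of the positive half-line. Replacing $s$ by $-s$ identifies the other coefficient, and (6) follows by density.

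The conjugation property holds because $S$ is real. Finally,

$$D_{z,\varepsilon}(\ell_z\varphi)=\varepsilon D_{z,\varepsilon}(s\varphi)\to0,$$

so $P_z$ annihilates all smooth multiples of $\ell_z$. □

For $g\in\mathcal S$ with $\bar g=0$, define

$$\tilde g(x,\xi)=\int g(x,t)e^{i\xi\cdot t}dt,\qquad a_g(x,e)=\int_0^\infty\tilde g(x,\tau e)\,\frac{d\tau}\tau .$$

Then $\Gamma_g(\cdot,e,\cdot)\in\mathcal S$, with $k(x,\tau)=\tilde g(x,\tau e)/(2\pi i\tau)$. The two integrals in (6) are $a_g(x,e)/(2\pi i)$ and $-a_g(x,-e)/(2\pi i)$. Hence (5) gives

$$\mathcal E(g):=\int P_z\big(a_g(\cdot,e)\big)\,d\mu^\circ(z)=0\quad\text{for inward }g\text{ with }\bar g=0. \tag{7}$$

The functional $\mathcal E$ is continuous on $\{g\in\mathcal S\mid\bar g=0\}$. From now on, "almost every $z$" refers to $|\mu^\circ|$.

**Proposition 4.3.** *For almost every $z$, the support of $P_z$ lies in $\partial\Omega$, and $n(x)\cdot(x'-x)=0$ for all $x,x'\in\operatorname{supp}P_z$.*

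**Proof.** Let $U,U'$ be open balls, $\varsigma=\pm1$ and $c>0$ be such that

$$\varsigma\, n(x)\cdot(x'-x)\ge2c\qquad(x\in U\cap\partial\Omega,\ x'\in U').$$

The condition is vacuous if $U$ misses $\partial\Omega$.

Take $\chi\in\mathcal C_c^\infty(U)$, $\alpha\in\mathcal C^\infty(Z)$, and $k_0\in\mathcal C_c^\infty(0,\infty)$ with integral one. Put $K_0(s)=\int k_0(\tau)e^{i\tau s}d\tau$ and $\psi(x,e)=\chi(x)\alpha(e,e\cdot x)$. Define $g_0\in\mathcal S$ by

$$\tilde g_0(x,\xi)=\psi(x,\xi/|\xi|)\,|\xi|\,k_0(|\xi|). \tag{8}$$

For $x'\in U'$, let $g_T(x,t)=g_0(x,t-\varsigma T(x'-x))$. Then $\bar g_T=0$ and

$$a_{g_T}(x,e)=\psi(x,e)K_0(\varsigma T\,e\cdot(x'-x)).$$

On $H_z$ we have $e\cdot(x'-x)=\ell_z(x')$, so

$$\mathcal E(g_T)=\int\alpha(z)P_z(\chi)\,K_0(\varsigma T\ell_z(x'))\,d\mu^\circ(z). \tag{9}$$

For large $T$, cut $g_0$ off smoothly to $|t|\le cT$. Restore zero mean by subtracting a function of $x$ times a fixed bump in $t$. This changes $g_0$ by $O(T^{-j})$ in every Schwartz seminorm, for every $j$.

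After the shift by $\varsigma T(x'-x)$, the modified kernel is inward, so (7) applies to it. The shift, and differentiation in $x'$, multiply seminorms only by powers of $T$. Therefore (9) tends to zero in $\mathcal C^\infty(U')$ as $T\to\infty$.

Multiply (9) by $\chi'\in\mathcal C_c^\infty(U')$, apply $S$ in $x'$, set $T=1/\varepsilon$, and take $\operatorname{Lim}$. We get

$$\int\alpha(z)P_z(\chi)P_{\varsigma z}(\chi')\,d\mu^\circ(z)=0.$$

As $\alpha$ is arbitrary, $P_z(\chi)P_{\varsigma z}(\chi')=0$ almost everywhere. The distributions $P_z$ and $P_{-z}$ have the same support. Using countable dense families of $\chi$ and $\chi'$, we see that for almost every $z$ this support does not meet both $U$ and $U'$.

Apply this to balls with rational centers and radii. The choice $U=U'\subset\operatorname{int}\Omega$ gives the first assertion. Small balls about $x$ and $x'$ give the second. □

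## 5. Tangent hyperplanes in dimensions at most three

From now on, $d\le3$ and $\Omega$ is analytic. Define the *contact set*

$$C_z=\{x\in H_z\cap\partial\Omega\mid n(x)=\pm e\}.$$

The sign $n(x)\cdot e$ records the side from which $\Omega$ touches $H_z$. We show that alternations of this sign, which drive the example of Section 3, occur only on a $|\mu^\circ|$-null set. Dots denote derivatives in the parameter $t$.

**Lemma 5.1.** *There is $N_0$ such that every line meets $\partial\Omega$ in at most $N_0$ points. Apart from finitely many $z$, one of the following holds:*

(a) *$C_z$ has at most one point.*

(b) *$d=3$ and $z=z(t)$ lies on one of finitely many regular embedded $\mathcal C^2$ arcs of tangent planes. With $\ell_t=\ell_{z(t)}$, the set $C_z$ lies in the line $L_t=\{\ell_t=\dot\ell_t=0\}$, and $\ddot\ell_t$ is not identically zero on $L_t$.*

**Proof.** A line meeting the compact analytic hypersurface $\partial\Omega$ in infinitely many points would be contained in it. So these intersections are finite, and (A.5) gives $N_0$.

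Apply (A.5) to $\{(z,x)\mid x\in C_z\}$. Let $z(t)$ be a curve in one of the resulting cells $Y$, and let $x(t)\in C_{z(t)}$ be a section through a prescribed contact point. Differentiating $\ell_t(x(t))=0$ and using $e\cdot\dot x=0$ gives $\dot\ell_t(x(t))=0$.

The linear map $\dot z\mapsto\dot\ell|_{H_z}$ is injective, since $\dot e\perp e$. Thus $C_z$ lies in an affine subspace of dimension at most $d-1-\dim Y$. Discarding the zero-dimensional cells leaves case (a), or $d=3$ and $\dim Y=1$.

On such an arc, the set of $t$ for which $\ddot\ell_t$ vanishes on $L_t$ is definable. If it were infinite, it would contain an interval. There $\ddot\ell_t\in\operatorname{span}(\ell_t,\dot\ell_t)$, so this span, and hence $L_t$, would be constant. But a fixed line contains finitely many boundary points, each with one tangent plane. This is a contradiction. □

By (4), the finitely many exceptional $z$ form a null set.

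**Proposition 5.2.** *For almost every $z$ there is an affine function $\kappa$ with $\operatorname{sign}\kappa(x)=n(x)\cdot e$ for all $x\in C_z$.*

**Proof.** Case (a) is trivial. Let $Y$ be an arc from (b). It suffices to show that for almost every $z(t)\in Y$,

$$(n(x)\cdot e)\,\ddot\ell_t(x)\ge0\qquad(x\in C_{z(t)}). \tag{10}$$

Indeed, $C_{z(t)}$ is finite and $\ddot\ell_t$ has at most one zero on $L_t$, so adding a small constant to $\ddot\ell_t$ gives $\kappa$.

*Choice of a point and of scales.* Write $m(r)=|\mu^\circ|(B(z_0,r))$, with open balls. Almost every $z_0\in Y$ has the following properties:

1. On $B(z_0,r)$, the measure $\mu^\circ$ differs from $\pm1_Y|\mu^\circ|$, with a fixed sign, by $o(m(r))$ in total variation.
2. $\liminf_{r\to0}m(r)/r>0$.
3. $m(r/4)\le m(r)/2$ for arbitrarily small $r$.

The first two follow from (A.4), the second by differentiating arclength with respect to $|\mu^\circ|$.

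For the third, suppose that two points at distance $D<r_0/2$ both satisfy $m(r/4)>m(r)/2$ for all $r<r_0$. Take $r=2D$. Each of the two disjoint balls of radius $D/2$ about these points would carry more than half of their combined mass, which is impossible. So property 3 fails only on a countable set, and this set is null by (4).

Fix such a $z_0$. For $r$ as in property 3, choose $\delta\in\{r,4r,16r,\dots\}$ maximizing $m(\delta)\delta^{-3/2}$. By property 2, this maximum tends to infinity as $r\to0$. We obtain a sequence $\delta\to0$ with

$$m(\delta)\ge\delta^{3/2},\qquad m(\delta/4)\le \tfrac12m(\delta),\qquad m(R\delta)\le8R^{3/2}m(\delta)\quad(R\ge1). \tag{11}$$

*Test functions.* Suppose that (10) fails at $z_0=z(0)$ and $x$. Replacing $Y$ by $-Y$ if necessary, assume $n(x)=e$. After a rigid motion and a rescaling of $t$, we have $x=0$, $e(0)=(0,0,1)$ and $\dot e(0)=(0,1,0)$. We keep the original metric on $Z$, which is equivalent to the new one. Put $\gamma=-\ddot\ell_0(0)>0$.

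For $y=(y',y_3)$, let $x_\delta(y)=(\delta y',\delta^2y_3)$. Locally uniformly in $(y,s)$,

$$\delta^{-2}\ell_{\delta s}(x_\delta(y))\to y_3+sy_2-\gamma s^2/2. \tag{12}$$

Fix $c_0$ large enough, and let $\varphi\in\mathcal C_c^\infty(\{y_3>c_0|y'|^2\})$. Then $x_\delta(\operatorname{supp}\varphi)\subset\Omega$ for small $\delta$. The function

$$\Psi_\delta(z)=\int\partial_3^2\varphi(y)\,\vartheta\big(\ell_z(x_\delta(y))\big)\,dy$$

is odd in $z$. Writing $e=(e',e_3)$, it vanishes when $e_3=0$. So

$$\int_{e_3>0}\Psi_\delta\,d\mu^\circ=\int\partial_3^2\varphi(y)\,f(x_\delta(y))\,dy=O(\delta^4). \tag{13}$$

On the Heaviside factor, $\partial_3$ acts as $\delta e_3/|e'|$ times the derivative in the direction $e'/|e'|$. Integration by parts gives $|\Psi_\delta(z)|\le C\delta^2/|e'|^2$. Moreover, $\Psi_\delta(z)=0$ unless $|b|\le C(\delta|e'|+\delta^2)$. Hence

$$|\Psi_\delta(z)|\le C\min\big(1,\delta^2/|z-z_0|^2\big)\qquad(e_3>0).$$

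By (11), the region $|z-z_0|\ge R\delta$ contributes at most $CR^{-1/2}m(\delta)$ to (13).

*The limit measure.* Regard $1_Y|\mu^\circ|/m(\delta)$ as a measure in the variable $s=t/\delta$. By (11) and property 1, a subsequence converges vaguely to a positive measure $\nu$ with

$$\nu(\mathbb R\setminus\{0\})\ge\tfrac12,\qquad\nu([-R,R])\le CR^{3/2}\quad(R\ge1).$$

Divide (13) by $m(\delta)$. Using (12), property 1 and the tail bound, we obtain

$$\iint\partial_3\varphi\big(y',\gamma s^2/2-sy_2\big)\,dy'\,d\nu(s)=0.$$

Take $\varphi(y)=\omega(y')\theta(y_3)$ with $\theta\in\mathcal C_c^\infty(0,\infty)$, and let $\omega$ shrink to the unit mass at zero. The integrands are supported in a fixed compact set of $s$, so

$$\int\theta'(\gamma s^2/2)\,d\nu(s)=0.$$

Thus the image of $\nu$ under $s\mapsto\gamma s^2/2$ is a constant multiple of Lebesgue measure on $(0,\infty)$. Its mass on $(0,T)$ is $O(T^{3/4})$ as $T\to\infty$, so the constant is zero. This contradicts $\nu(\mathbb R\setminus\{0\})\ge1/2$. □

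## 6. Exactness of the estimate in dimensions at most three

We first identify the distributions $P_z$ and then evaluate the limit (5).

**Lemma 6.1.** *For almost every $z$, we have $P_z=P_{-z}=\sum_ic_i\delta_{x_i}$, with at most $N_0$ terms and uniformly bounded real coefficients. For every affine $\kappa$,*

$$\Big|h_z+\tfrac12\sum_ic_i\operatorname{sign}\kappa(x_i)\Big|\le1. \tag{14}$$

**Proof.** If $\operatorname{supp}P_z$ contains a point $x\notin C_z$, then by Proposition 4.3 it lies in the intersection of $H_z$ with the tangent hyperplane at $x$. This intersection is a line or a point. Otherwise $\operatorname{supp}P_z\subset C_z$. In both cases, Lemma 5.1 shows that the support has at most $N_0$ points $x_i$.

For a fixed test function $\chi$, the values $P_z(\chi((\cdot-x_i)/r))$ are bounded uniformly in $r>0$, $z$ and $x_i$. This follows from (3) for the affine map $x\mapsto((x-x_i)/r,\ \ell_z(x)/\varepsilon)$. Letting $r\to0$ and using (A.2), we see that $P_z$ contains no derivatives of point masses and has uniformly bounded coefficients $c_i$.

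Now take $\varphi(x,s)=\beta(s+T\kappa(x))-\beta(s)$, cut off in $x$ away from $\Omega$. By (3),

$$|h_z+D_z(\varphi)|=\big|\operatorname{Lim}S\big(\beta(\ell_z/\varepsilon+T\kappa)\big)\big|\le1.$$

Here $k(x,\tau)=B(\tau)(e^{i\tau T\kappa(x)}-1)/(2\pi i\tau)$, where $B=\widehat{\beta'}$ is real and even with $B(0)=1$. So (6) gives

$$D_z(\varphi)=\sum_i\operatorname{Re}c_i\,\big(\beta(T\kappa(x_i))-\tfrac12\big)-\frac1\pi\sum_i\operatorname{Im}c_i\int_0^\infty B(\tau)\big(1-\cos(\tau T\kappa(x_i))\big)\frac{d\tau}\tau .$$

As $T\to\infty$, the last integral is $\log T+O(1)$ if $\kappa(x_i)\ne0$, and it is zero otherwise. Hence $\sum_{\kappa(x_i)\ne0}\operatorname{Im}c_i=0$.

Compare $\kappa=1$ with an affine function that vanishes at $x_j$ and at no other $x_i$. This gives $\operatorname{Im}c_j=0$. Letting $T\to\infty$ now yields (14). □

**Lemma 6.2.** *For almost every $z$, $\operatorname{supp}P_z\subset C_z$.*

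**Proof.** By Lemma 6.1, the formula

$$\int\psi\,d\eta=\int P_z(\psi(\cdot,e))\,d\mu^\circ(z)$$

defines a finite signed measure $\eta$ on $\partial\Omega\times S^{d-1}$, odd in $e$. Disintegrate it over the first marginal of $|\eta|$ into odd measures $\eta_x$ on the sphere. Put $F_x(t)=\int\vartheta(e\cdot t)\,d\eta_x(e)$, which is odd almost everywhere in $t$.

For $\bar g=0$, we have $\Gamma_g(x,e,0)=(a_g(x,e)-a_g(x,-e))/(2\pi i)$. Therefore

$$\int g(x,t)F_x(t)\,dt=\frac1{\pi i}\int a_g(x,e)\,d\eta_x(e). \tag{15}$$

Apply (7) to inward products $g=\chi(x)g_1(t)$, with $g_1$ running through a countable family of differences of unit-mass bumps. By (15), for almost every $x$ the function $F_x$ is almost everywhere equal to a constant $c(x)$ on $\{n(x)\cdot t>0\}$. By oddness, $F_x(t)=c(x)\operatorname{sign}(n(x)\cdot t)$.

The measure $c(x)(\delta_{n(x)}-\delta_{-n(x)})$ produces the same function. By the construction (8), every smooth function of $e$ has the form $a_g(x,\cdot)$. So (15) shows that $F_x$ determines the odd measure $\eta_x$. Thus $\eta$ is carried by $\{e=\pm n(x)\}$.

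Testing $\eta$ on the functions $\alpha(e,e\cdot x)\chi(x)1_{\{e\ne\pm n(x)\}}$ shows that, for almost every $z$, the measure $P_z$ vanishes off $C_z$. □

**Theorem 6.3.** *Let $d\le3$, let $\Omega\subset\mathbb R^d$ be an analytic domain, and let $\sigma$ be a continuous sigmoidal function. For all $f\in\mathcal C^\infty(\mathbb R^d)$ and $1\le p\le\infty$,*

$$V_p(f,\Omega)=W(f,\Omega)=\lim_{r\to0}V_p(f,\Omega_r).$$

*If $\sigma\in\mathcal C^\infty$, the first equality holds for every $f$ that has a representation (1).*

**Proof.** Take an inward $g$ with $\bar g=1$ near $\Omega$. By (5), $S(f)=\int\Theta\,d\mu$, where

$$\Theta(z)=\operatorname{Lim}S\big(\Gamma_g(x,e,\ell_z(x)/\varepsilon)\big)=h_z+D_z\big(\Gamma_g(\cdot,e,\cdot)-\bar g\beta\big).$$

Note that $\Theta(z)+\Theta(-z)=S(1)$, and that $|S(1)|\le1$ by (3).

For almost every $z$, formula (6) and Lemmas 6.1 and 6.2 give $D_z(\varphi)=\sum_ic_i\varphi(x_i,0)$ with $x_i\in C_z$. Since $g$ is inward, $\Gamma_g(x_i,e,0)$ equals $1$ if $e=n(x_i)$ and $0$ if $e=-n(x_i)$. Hence

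$$\Theta(z)=h_z+\tfrac12\sum_ic_i\,n(x_i)\cdot e .$$

By Proposition 5.2 and (14), $|\Theta(z)|\le1$.

So the symmetric set $Z_0$ on which $|\Theta(z)|>1$ or $|\Theta(-z)|>1$ is $|\mu^\circ|$-null. The restriction of $\mu$ to $Z_0$ is therefore even, and $\int_{Z_0}\Theta\,d\mu=\frac12S(1)\mu(Z_0)$. Consequently,

$$W^+(f,\Omega)=S(f)\le\|\mu\|\le V_1(f,\Omega).$$

Thus all the quantities in (2) coincide. The formula with the limit follows from $V_1(f,\Omega)\le V_p(f,\Omega_r)\le W(f,\Omega_r)$.

Finally, let $\sigma\in\mathcal C^\infty$. Restricting (1) to compact sets of parameters gives smooth functions that converge to $f$ in the norm $W$. By (2) they also converge in $V_p$, so the equality passes to the limit. □

## 7. Discussion

For smooth functions on analytic domains of dimension at most three, the integral estimate of Kůrková (2012) for sigmoidal perceptrons cannot be improved once the representation is optimized. On these domains, the variation of a smooth function is also the same for all $\mathcal L^p$-norms and the supremum norm. From dimension four on, the estimate is still sharp up to a factor depending on the domain (Proposition 4.1), but no factor depending only on the dimension suffices.

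Connectedness is needed in Theorem 6.3. Take the unit discs centered at $(-3,1)$, $(0,-1)$ and $(3,1)$, and let $f$ equal $1$, $0$ and $1$ on them. Then $f=\vartheta(x_2)$ almost everywhere, so $V_p\le1$ for $p<\infty$. Every unit is monotone along the common tangent line, so $V_\infty\ge2$.

Analyticity was used only in Lemma 5.1. We do not know whether Theorem 6.3 holds for all smooth domains in dimensions two and three.

## Appendix

**(A.1)** A smooth function $F(a,s)$ that is even in $s$ equals $\tilde F(a,s^2)$ for some smooth $\tilde F$ (Whitney, 1943).

**(A.2)** A compactly supported distribution annihilates every smooth function that vanishes with all its derivatives on the support. A distribution supported at a point is a finite combination of derivatives of the point mass (Hörmander, 1990, Theorems 2.3.3 and 2.3.4).

**(A.3)** Every bounded sequence $(a_N)$ in a Hilbert space admits convex combinations $b_j\in\operatorname{conv}\{a_N\mid N\ge j\}$ that converge in norm. This follows from weak compactness and Mazur's lemma. In an $\mathcal L^2$-space, a subsequence of $(b_j)$ converges almost everywhere.

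**(A.4)** For Radon measures $\lambda,\nu$ on $\mathbb R^m$, the ratio $\lambda(B(z,r))/\nu(B(z,r))$ has a finite limit as $r\to0$ for $\nu$-almost every $z$. For a locally $\nu$-integrable function, $\nu$-almost every point is a Lebesgue point (Mattila, 1995, Chapter 2).

**(A.5)** Compact semianalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$ (see van den Dries & Miller, 1996). We use the following consequences.

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- The finite members of a definable family have bounded cardinality.
- The projection to $\mathbb R^m$ of a definable set $E\subset\mathbb R^m\times\mathbb R^n$ is a finite disjoint union of $\mathcal C^2$ cells $Y$, such that every point of $E$ over $Y$ lies on the graph of a $\mathcal C^2$ map $Y\to\mathbb R^n$ contained in $E$.
- One-dimensional cells are embedded arcs with regular definable parametrizations.
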